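# ENTROPY-SMOOTH CONVEX AND MINIMAX OPTIMISATION AT THE OPTIMAL RATE $d/k^3$ USING STEINER POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent minimizes a convex function that is $L$-smooth relative to the entropy on the $d$-dimensional simplex with error $\mathcal O(L\log d/k)$ after $k$ gradient calls. It was recently shown that this rate cannot be accelerated when $d\gtrsim k^2$. We prove that acceleration becomes possible as soon as $k$ exceeds $\sqrt d$ by a polylogarithmic factor, and that the optimal error is then $\tilde\Theta(Ld/k^3)$ until $k$ is of order $d$. Hence the oracle complexity of the class is $\tilde\Theta(\min\{L/\epsilon,\,(dL/\epsilon)^{1/3},\,d\})$ in every dimension, for deterministic and randomized methods alike. The algorithm replaces the mirror step of Nesterov's method by a Steiner point, computed in a metric that follows the iterates. It applies to a broad family of reference functions on arbitrary compact convex subsets of the orthant. It also gives the same rate for the primal-dual gap of relatively smooth, relatively strongly-convex–concave minimax problems.

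## 1 Motivation

The probability simplex with the Kullback–Leibler (KL) divergence is the standard example of a non-Euclidean geometry. Its natural smoothness assumption is that the linearization error of the objective is at most $L$ times the KL divergence. For example, the negative mutual information of a channel satisfies this with $L=1$, although its gradient need not be Lipschitz in any norm.

Two general methods apply to this class. Up to logarithms, mirror descent needs $L/\epsilon$ gradients and cutting-plane methods need $d$. At accuracy $\epsilon=L/d$ both need about $d$. We show that about $d^{2/3}$ gradients are necessary and sufficient at this accuracy, and we determine the answer at every other accuracy as well.

## 2 Prior work

Thekumparampil et al. [16] proved a $\tilde{\mathcal O}(1/k^2)$ rate for Euclidean strongly-convex–concave problems. Routray and Deshpande [14] extended the conceptual version of that method to general norms. They proposed relative smoothness [2, 13] as a route to an implementable version and left two steps open: accelerating the outer loop under relative smoothness, and carrying out the implicit inner step.

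Dragomir et al. [7] showed that $1/k$ is optimal for a worst-case reference function. Hanzely et al. [10] obtained faster rates under a triangle scaling condition, which gives only $1/k$ for the KL divergence. They asked for upper and lower bounds for specific reference functions, naming this case. Other accelerated Bregman methods, such as [17], also use additional assumptions.

The closest work is by Aguirre and Ostrovskii [1]. They prove that every deterministic method has worst-case error above $L/(4(k+1))$ on the entropy-smooth class when $d\ge 8(k+1)^2+k$, and note that their construction needs this quadratic dimension. To our knowledge, no polynomial improvement over mirror descent was known for this class when $\sqrt d\ll k\ll d$.

We borrow three tools. Accelerated level methods are due to Lan [11]. The inexact oracle comes from [6], and its relative form from [15]. Bounding the movement of a Steiner point by the decrease of the mean width is due to Bubeck et al. [4].

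The exponent $3$ also arises for Euclidean-smooth functions on the $\ell_1$ ball, in Guzmán's problem on mismatched geometries [8]; see [5, 12] for recent work. We claim nothing new for a fixed norm. A fixed norm does not give our result either. Restricting to $y_i\ge\epsilon/(Ld)$ gives Euclidean smoothness $dL^2/\epsilon$, so a $1/k^3$ rate would yield $d^{1/3}(L/\epsilon)^{2/3}$ calls. This is never below $\min\{d,L/\epsilon\}$.

## 3 Contributions

(1) We give an accelerated method that assumes only relative smoothness of the objective (Theorem 1). For the entropy it uses $\tilde{\mathcal O}(\sqrt d+(dL/\epsilon)^{1/3})$ calls. The main new step is Lemma 2, which lets the metric follow the iterates towards the boundary at a small cost.

(2) We obtain the same dependence on $d$ and $\epsilon$ for the primal-dual gap of minimax problems, with no implicit step (Theorem 2).

(3) We prove a matching lower bound, valid for randomized methods (Theorem 3). The resulting complexity (Corollary 3.1) is shown in Table 1.

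| Accuracy | Earlier upper bound | Optimal order |
|---|---|---|
| $1\le L/\epsilon\le\sqrt d$ | $L/\epsilon$ [2, 13] | $L/\epsilon$ (deterministic case in [1]) |
| $\sqrt d\le L/\epsilon\le d^2$ | $\min\{L/\epsilon,\,d\}$ | $(dL/\epsilon)^{1/3}$ |
| $L/\epsilon\ge d^2$ | $d$ (see [3]) | $d$ |

Table 1: Oracle complexity of entropy-smooth minimization on the simplex, up to logarithms

## 4 Problem Formulation

We study the problems

$$\min_{y\in\mathcal Y}f(y)\qquad\text{and}\qquad \min_{x\in\mathcal X}\max_{y\in\mathcal Y}g(x,y).$$

The set $\mathcal Y\subset\mathbb R^d_+$ is compact and convex, $d\ge 2$, and $\mathcal Y^\circ:=\mathcal Y\cap\mathbb R^d_{++}$ contains a given point $y_0$. The reference function is $\psi(y)=\sum_i\phi(y_i)$, where $\phi\in C^2(0,\infty)$, $\phi''>0$, and $\phi(0)$ is defined as a limit. Its Bregman divergence is $D_\psi$. We put $\alpha=\sqrt{\phi''}$ and apply $\alpha$ to vectors coordinatewise. We assume the following.

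(A1) $\alpha(t)$ is nonincreasing, $t\alpha(t)$ is nondecreasing, and $\alpha(0+)=\infty$.

(A2) Finite bounds $\Omega\ge\sup_{y\in\mathcal Y}D_\psi(y\|y_0)$ and $\omega\ge\sup_{y\in\mathcal Y^\circ}\langle\alpha(y),y\rangle$ are known.

The main example is $\phi(t)=t\log t$ on the simplex $\Delta_d$ with uniform $y_0$. There $\alpha(t)=t^{-1/2}$, and we may take $\Omega=1+\log d$ and $\omega=\sqrt d$. More generally, (A1) holds for $\phi''(t)=t^{-\rho}$ with $0<\rho\le2$.

For the minimax problem we also assume the following.

(A3) $\mathcal X$ is a compact convex set in finite dimension. Its reference function $\chi$ is convex and continuous, and is $C^2$ on a dense convex subset $\mathcal X^\circ\ni x_0$. Bregman gradient steps from $\mathcal X^\circ$ stay in $\mathcal X^\circ$.

(A4) $g$ is continuous, and is differentiable on $\mathcal X^\circ\times\mathcal Y^\circ$. Each $g(x,\cdot)$ is concave, each $g(\cdot,y)-\sigma\chi$ is convex, and both functions $L(\chi(x)+\psi(y))\pm g(x,y)$ are jointly convex. Here $0<\sigma\le L$, and we write $\kappa=L/\sigma$.

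Complexity means the number of first-order oracle calls. Appendix A treats the arithmetic cost.

## 5 Preliminaries

### 5.1 Bregman divergences and models

Recall that $D_\psi(y\|w)=\psi(y)-\psi(w)-\langle\nabla\psi(w),y-w\rangle$.

**Definition 1.** *A $(\delta,L)$-model of $f$ at $w\in\mathcal Y^\circ$ is an affine function $\ell_w$ such that*

$$\ell_w(y)\le f(y)\le\ell_w(y)+LD_\psi(y\|w)+\delta\qquad\forall y\in\mathcal Y.\tag{1}$$

*A continuous convex $f$, differentiable on $\mathcal Y^\circ$, is $L$-smooth relative to $\psi$ if its linearization at every $w\in\mathcal Y^\circ$ is a $(0,L)$-model.*

### 5.2 Motivating the algorithm

One form of Nesterov's method queries $w=(1-\theta)y+\theta z$, updates $z$ to $z'$, and moves to $y'=(1-\theta)y+\theta z'$. The error of the step is $LD_\psi(y'\|w)$. The analysis in [14, Appendix A] stops at this term, because it cannot be bounded by a constant times $\theta^2D_\psi(z'\|z)$. The first divergence sees the curvature near $y$, and the second sees it near $z$.

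We therefore measure $z'-z$ in the local norm at $y$, and accept the step only if this distance is small. Rejected steps are charged to the Gaussian width of a localization set in the same norm. The norm changes after every accepted step, so we must control how much this increases the width.

### 5.3 Steiner points in a moving metric

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $\circ$ be the coordinatewise product. For a nonempty compact convex set $K$, let $H_K(u)=\max_{z\in K}\langle u,z\rangle$. For almost every $u$ the maximizer is unique and equals $\nabla H_K(u)$.

**Definition 2.** *For $a\in\mathbb R^d_{++}$, the weighted norm, width and Steiner point are*

$$\|v\|_a=\|a\circ v\|_2,\qquad W(K,a)=\mathbb E\,H_K(a\circ G),\qquad s(K,a)=\mathbb E\,\nabla H_K(a\circ G).$$

We have $s(K,a)\in K$ and $W(K,a)\ge0$. As a function of a single $a_i\in\mathbb R$, the width is convex and even. It is therefore nondecreasing in each $a_i>0$. Gaussian integration by parts gives

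$$a\circ s(K,a)=\mathbb E\,[G\,H_K(a\circ G)].\tag{2}$$

For $\Lambda\ge0$ we have $\mathbb E(|G_1|-\Lambda)_+^2\le e^{-\Lambda^2/2}$, and hence

$$\mathbb E(\|G\|_\infty-\Lambda)_+\le\sqrt d\,e^{-\Lambda^2/4}.\tag{3}$$

In the next two lemmas, $K\subset\mathbb R^d_+$, $\Lambda\ge1$, and

$$R\ge\max_{z\in K}\langle a,z\rangle,\qquad \eta:=R\sqrt d\,e^{-\Lambda^2/4}.$$

The first lemma is the argument of [4] in the form we need.

**Lemma 1.** *If $K'\subseteq K$ is nonempty, compact and convex, then*

$$\|s(K,a)-s(K',a)\|_a\le\Lambda\big(W(K,a)-W(K',a)\big)+2\eta.$$

*Proof.* Let $Z=H_K(a\circ G)-H_{K'}(a\circ G)$. Then $0\le Z\le2R\|G\|_\infty$, so $\mathbb EZ^2\le4R^2d$. For a Euclidean unit vector $v$, Equation (2) gives

$$\langle v,a\circ(s(K,a)-s(K',a))\rangle=\mathbb E[\langle v,G\rangle Z]\le\Lambda\,\mathbb EZ+\mathbb E[(\langle v,G\rangle-\Lambda)_+Z].$$

The last term is at most $2\eta$ by Cauchy–Schwarz. □

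Now let $y$ move towards the Steiner point. A weight $\alpha(y_i)$ grows only if $y_i$ decreases. This happens only where the Steiner point is small, and such coordinates contribute little to the width. The next lemma makes this precise.

**Lemma 2.** *Let $y\in\mathcal Y^\circ$ and $a=\alpha(y)$. Let $z\in K$ satisfy $\|a\circ(z-s(K,a))\|_1\le\omega$. Suppose that $\eta\le\omega$ and $0<\theta\le1/(16\Lambda^2\sqrt d)$. Then $y'=(1-\theta)y+\theta z$ satisfies*

$$W(K,\alpha(y'))\le W(K,a)+12\,\theta\Lambda\omega.$$

*Proof.* Let $S=\{i:z_i<y_i\}$. Put $b_i=a_i/(1-\theta)$ for $i\in S$ and $b_i=a_i$ otherwise. By (A1), $\alpha(y')\le b$, so it suffices to bound $W(K,b)$. Define, almost everywhere,

$$F(u)=\sum_{i\in S}a_i\,\partial_iH_K(u).$$

Since $K\subset\mathbb R^d_+$, every summand is nonnegative, and $F\le R$. We have

$$\begin{aligned}W(K,b)-W(K,a)&\overset{(a)}\le\mathbb E\langle(b-a)\circ G,\nabla H_K(b\circ G)\rangle\\&\le2\theta\,\mathbb E\big[\|G\|_\infty F(b\circ G)\big]\\&\overset{(b)}\le2\theta\big(\Lambda\,\mathbb EF(b\circ G)+\eta\big),\end{aligned}\tag{4}$$

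where $(a)$ is convexity of $H_K$ and $(b)$ uses (3). Under the old weights, the definition of $S$ and (A2) give

$$\mathbb EF(a\circ G)=\sum_{i\in S}a_is_i(K,a)\le\sum_{i\in S}a_iy_i+\omega\le2\omega.\tag{5}$$

It remains to compare the two Gaussian laws. Let $m=|S|$. At the point $b\circ G$, the logarithm of the density of $b\circ G$ with respect to the law of $a\circ G$ equals

$$m\log(1-\theta)+\tfrac12\big((1-\theta)^{-2}-1\big)\|G_S\|_2^2\le-m\theta+(\theta+2\theta^2)\|G_S\|_2^2.$$

By Gaussian concentration, $\|G_S\|_2\le\sqrt m+\Lambda$ outside an event of probability at most $e^{-\Lambda^2/2}$. When this bound holds, the right side is at most

$$2\theta^2d+2\theta(2\Lambda\sqrt d+\Lambda^2)\le\tfrac1{128}+\tfrac38<\log2.$$

Together with (5), this gives

$$\mathbb EF(b\circ G)\le2\,\mathbb EF(a\circ G)+Re^{-\Lambda^2/2}\le4\omega+Re^{-\Lambda^2/2}.$$

Substitute this in (4) and use $\Lambda\le e^{\Lambda^2/4}$. The width increases by at most $2\theta(4\Lambda\omega+2\eta)\le12\theta\Lambda\omega$. □

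## 6 Proposed algorithm

### 6.1 Accelerated Steiner point method

Fix $0<\epsilon\le L\Omega$ and set

$$M=\sqrt d+\Big(\frac{L\omega^2}{\epsilon}\Big)^{1/3},\qquad\Lambda^2=4\log\frac{112\,M\sqrt d\,L\Omega}{\epsilon},\qquad\theta=\frac1{16\Lambda^2M},\qquad r=\frac\omega M.\tag{6}$$

Let $N$ be the least integer with $(1-\theta)^NL\Omega\le\epsilon/6$, and put $B=\log(7L\Omega/\epsilon)\ge1$. Then

$$(1-\theta)^{-N}\le7L\Omega/\epsilon,\qquad N\theta\le B.\tag{7}$$

We write $\texttt{Centre}(K,a)$ for any $z\in K$ with $\|a\circ(z-s(K,a))\|_1\le r/8$. Choosing $z=s(K,a)$ makes the method deterministic. Let $\ell_0$ be the model at $y_0$.

**Algorithm 1** Accelerated Steiner point method at level $\lambda$

```
Input: a level λ > min_Y ℓ_0
 1: K ← {z ∈ Y : ℓ_0(z) ≤ λ}
 2: choose y ∈ K ∩ Y° with <α(y), z> ≤ 2ω for all z ∈ K
 3: while fewer than N steps have been accepted do
 4:     a ← α(y),  z ← Centre(K, a),  w ← (1−θ)y + θz
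 5:     query the model ℓ_w and set K' ← {u ∈ K : ℓ_w(u) ≤ λ}
 6:     if K' is empty, return "infeasible"
 7:     z' ← Centre(K', a)
 8:     if ‖z' − z‖_a ≤ r, accept the step: y ← (1−θ)y + θz'
 9:     K ← K'
10: end while
11: return y
```

The point in line 2 exists. Since $\lambda>\min_{\mathcal Y}\ell_0$, the set $K$ contains a positive point. Maximize the concave function $\sum_i\Theta(y_i)$ over $K$, where $\Theta'=\alpha$. The maximizer is positive because $\alpha(0+)=\infty$. Its optimality condition gives $\langle\alpha(y),z\rangle\le\langle\alpha(y),y\rangle\le\omega$ for all $z\in K$.

#### Convergence Analysis

**Lemma 3.** *Algorithm 1 makes at most $44B\Lambda^2M+1$ oracle calls.*

*Proof.* An accepted step multiplies each coordinate of $y$ by at least $1-\theta$. Thus all iterates and queries lie in $\mathcal Y^\circ$. By (A1), each weight grows by a factor at most $(1-\theta)^{-1}$ per accepted step. The sets $K$ decrease, so line 2 and (7) give, throughout the run,

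$$\max_{z\in K}\langle\alpha(y),z\rangle\le R:=14\,\omega L\Omega/\epsilon.$$

For this $R$, the choice (6) gives $\eta=r/8\le\omega$. Lemmas 1 and 2 therefore apply at every step.

Consider the potential

$$\Phi=W(K,\alpha(y))\ge0.$$

Initially $\Phi\le2\omega\,\mathbb E\|G\|_\infty\le2\omega\sqrt{2\log(2d)}\le2\omega\Lambda$.

In an accepted step, replacing $K$ by $K'$ does not increase $\Phi$. By Lemma 2 applied to $K'$ and $z'$, updating $y$ increases it by at most $12\theta\Lambda\omega$. By (7), the total increase is at most $12B\Lambda\omega$.

In a rejected step, $y$ is unchanged and $\|s(K,a)-s(K',a)\|_a>3r/4$. By Lemma 1, $\Phi$ decreases by at least $r/(2\Lambda)$. The number of rejected steps is therefore at most

$$14B\Lambda\omega\cdot\frac{2\Lambda}{r}=28B\Lambda^2M.$$

There are at most $N\le B/\theta=16B\Lambda^2M$ accepted steps, and at most one further call ending in line 6. □

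**Lemma 4.** *Suppose the oracle returns $(\delta,L)$-models with $\delta\le\theta\epsilon/6$. If Algorithm 1 returns $y$, then $f(y)\le\lambda+\epsilon/2$. If it returns "infeasible", then some convex combination $\bar\ell$ of the queried models satisfies $\min_{\mathcal Y}\bar\ell>\lambda$.*

*Proof.* In the second case, the maximum of the models exceeds $\lambda$ on the compact set $\mathcal Y$. The minimax theorem provides $\bar\ell$.

For the first case, consider an accepted step from $y$ to $y'$. Every point of the segment $[w,y']$ is coordinatewise at least $(1-\theta)y$. Taylor's formula and (A1) give

$$D_\psi(y'\|w)\le\frac{\theta^2}{2(1-\theta)^2}\|z'-z\|_a^2\le\theta^2r^2.$$

Hence

$$\begin{aligned}f(y')&\overset{(a)}\le(1-\theta)\ell_w(y)+\theta\ell_w(z')+L\theta^2r^2+\delta\\&\overset{(b)}\le(1-\theta)f(y)+\theta\lambda+L\theta^2r^2+\delta,\end{aligned}$$

where $(a)$ is the upper bound in (1), and $(b)$ uses the lower bound in (1) and $z'\in K'$.

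The starting point has $\ell_0(y)\le\lambda$, so $f(y)\le\lambda+L\Omega+\delta$ there. After $N$ accepted steps,

$$f(y)-\lambda\le(1-\theta)^NL\Omega+L\theta r^2+\delta/\theta.$$

The middle term equals $L\omega^2/(16\Lambda^2M^3)\le\epsilon/16$. Each of the other two is at most $\epsilon/6$. □

**Theorem 1.** *Assume (A1) and (A2), and let $0<\epsilon\le L\Omega$. Suppose the oracle returns $(\delta,L)$-models of $f$ with $\delta\le\theta\epsilon/6$. There is a deterministic method that uses*

$$\mathcal O\Big(\Big[\sqrt d+\Big(\frac{L\omega^2}\epsilon\Big)^{1/3}\Big]\,B^2\Lambda^2\Big)$$

*calls, where $B$ and $\Lambda^2$ are the logarithms defined above. It returns $\hat y\in\mathcal Y$ and a convex combination $\bar\ell$ of the queried models such that*

$$f(\hat y)-\min_{\mathcal Y}f\le f(\hat y)-\min_{\mathcal Y}\bar\ell\le\epsilon.\tag{8}$$

*Proof.* We bisect on the level while maintaining

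$$\min_{\mathcal Y}\bar\ell\ge\lambda_-,\qquad f(\hat y)\le\lambda_++\epsilon/2.$$

Initially take $\bar\ell=\ell_0$, $\hat y\in\arg\min_{\mathcal Y}\ell_0$, $\lambda_-=\ell_0(\hat y)$ and $\lambda_+=\lambda_-+L\Omega$. The invariant holds by (1).

Run Algorithm 1 at the midpoint. By Lemma 4, its output lets us replace one endpoint by the midpoint and keep the invariant. After $\lceil\log_2(2L\Omega/\epsilon)\rceil=\mathcal O(B)$ runs, $\lambda_+-\lambda_-\le\epsilon/2$. Since $\bar\ell\le f$, this gives (8). Lemma 3 bounds the cost of each run. □

### 6.2 Strongly-convex–concave problems

Let $h(y)=\min_{x\in\mathcal X}g(x,y)$ be the dual function. We apply Theorem 1 to $f=-h$. Put $L'=L(1+2\kappa)$, and let

$$\Gamma\ge L\max_{x\in\mathcal X}D_\chi(x\|x_0)+\max_{y\in\mathcal Y}\big(g(x_0,y)-h(y)\big)$$

be a known bound. It enters only through a logarithm.

**Lemma 5.** *For $w\in\mathcal Y^\circ$ and $\delta>0$, one can compute a $(\delta,L')$-model $\ell_w$ of $-h$ and a point $x_w\in\mathcal X$ with $g(x_w,\cdot)\le-\ell_w$ on $\mathcal Y$. This takes $\mathcal O(\kappa\log(2+\kappa\Gamma/\delta))$ first-order calls to $g$.*

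*Proof.* We first show that $g-\frac\sigma2\chi+L'\psi$ is jointly convex. By (A4), $g$ is locally both semiconvex and semiconcave on the relative interior of $\mathcal X\times\mathcal Y$. It is therefore locally $C^{1,1}$ there, and it suffices to check the Hessian almost everywhere.

Measure directions $u$ and $v$ in the seminorms given by $\nabla^2\chi(x)$ and $\nabla^2\psi(y)$. By (A4), the mixed term of $\nabla^2g$ is at most $L\|u\|\|v\|$ in absolute value. The Hessian of $g-\frac\sigma2\chi+L'\psi$ in direction $(u,v)$ is then at least

$$\frac\sigma2\|u\|^2-2L\|u\|\|v\|+\frac{2L^2}\sigma\|v\|^2\ge0.$$

Next, run $J$ Bregman gradient steps

$$x_{j+1}\in\arg\min_{x\in\mathcal X}\{\langle\nabla_xg(x_j,w),x\rangle+LD_\chi(x\|x_j)\}.$$

Write $g_j=g(x_j,w)$ and $U_j(y)=g_j+\langle\nabla_yg(x_j,w),y-w\rangle$. By concavity, $U_j\ge g(x_j,\cdot)$. The joint convexity proved above gives

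$$g(x,y)+L'D_\psi(y\|w)\ge U_j(y)+\langle\nabla_xg(x_j,w),x-x_j\rangle+\tfrac\sigma2D_\chi(x\|x_j).$$

The three-point inequality for the step and relative smoothness in $x$ give

$$\langle\nabla_xg(x_j,w),x-x_j\rangle\ge g_{j+1}-g_j+LD_\chi(x\|x_{j+1})-LD_\chi(x\|x_j).$$

With $q=1-1/(2\kappa)$, we obtain for all $x$ and $y$

$$g(x,y)+L'D_\psi(y\|w)\ge U_j(y)-(g_j-g_{j+1})+L\big[D_\chi(x\|x_{j+1})-qD_\chi(x\|x_j)\big].\tag{9}$$

Take $y=w$ and a minimizer $x^*$ of $g(\cdot,w)$ in (9). This gives

$$g_{j+1}-h(w)+LD_\chi(x^*\|x_{j+1})\le qLD_\chi(x^*\|x_j).$$

Consequently $g_j-g_{j+1}\le g_j-h(w)\le\Gamma q^j$ for all $j\ge0$.

Average (9) over $0\le j<J$ with probability weights $\pi_j\propto q^{-j}$. The divergences telescope, and $\pi_j\le q^{J-1-j}$. Minimizing over $x$ gives

$$h(y)+L'D_\psi(y\|w)\ge\sum_j\pi_jU_j(y)-(J+1)\Gamma q^{J-1}.$$

Set $\ell_w=-\sum_j\pi_jU_j$ and $x_w=\sum_j\pi_jx_j$. Convexity in $x$ gives $h\le g(x_w,\cdot)\le-\ell_w$. It remains to choose $J$ with $(J+1)\Gamma q^{J-1}\le\delta$, which gives the stated cost. □

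**Theorem 2.** *Assume (A1)–(A4), and let $0<\epsilon\le L'\Omega$. With*

$$\tilde{\mathcal O}\Big(\kappa\Big[\sqrt d+\Big(\frac{\kappa L\omega^2}{\epsilon}\Big)^{1/3}\Big]\Big)$$

*first-order calls to $g$, one can find $(\hat x,\hat y)$ such that*

$$\max_{y\in\mathcal Y}g(\hat x,y)-\min_{x\in\mathcal X}g(x,\hat y)\le\epsilon.$$

*Proof.* Apply Theorem 1 to $-h$, with constant $L'$ and the oracle of Lemma 5. Write the certificate as $\bar\ell=\sum_w\beta_w\ell_w$, and put $\hat x=\sum_w\beta_wx_w$. Then $g(\hat x,\cdot)\le-\bar\ell$. By (8),

$$\max_{y\in\mathcal Y}g(\hat x,y)\le-\min_{\mathcal Y}\bar\ell\le h(\hat y)+\epsilon.\qquad\square$$

## 7 Optimality of the rate

**Theorem 3.** *Let $\mathcal Y=\Delta_d$. Assume (A1) and that $t\phi''(t)$ is nondecreasing. Let $d\ge768(k+1)$ and $n=\min\{d,\,2304(k+1)^2\}$. For every randomized method that makes $k$ value-and-gradient queries in $\Delta_d$ and outputs $\hat y\in\Delta_d$, there is a convex $f$, $L$-smooth relative to $\psi$, such that*

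$$\mathbb Ef(\hat y)-\min_{\Delta_d}f\ge\frac{L\,\phi''(1/n)}{8\cdot96^3\,(k+1)^3}.$$

*For the entropy, the right side is of order $L\min\{1/(k+1),\,d/(k+1)^3\}$.*

As in [1, 9], the hard function is a smoothed maximum of shifted coordinates. We adjust its slope to the dimension and draw its shifts from an exponential distribution. The memoryless property then limits what one query can reveal.

### 7.1 The hard instance

Set

$$\tau=\frac1{96(k+1)},\qquad\gamma=4n\tau^2.$$

Then $n\tau\ge8$ and $\tau\le\gamma\le1$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $\gamma$, and put $c_i=\tau-\xi_i$. From now on $i$ ranges over $1,\dots,n$. Write $v_i(y)=y_i+1/n$, so that $\sum_iv_i(y)\le2$ on $\Delta_d$. Define

$$f(y)=\gamma\max_{p\ge0,\ \sum_ip_i\le1}\ \sum_i\Big[p_i(c_i-y_i)-\frac\gamma2p_i^2v_i(y)\Big],\tag{10}$$

$$m(y)=\max\Big\{0,\ \max_i\big(c_i-y_i-\gamma v_i(y)\big)\Big\}.$$

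**Lemma 6.** *The function (10) has the following properties.*

1. *It is convex and $4n/\phi''(1/n)$-smooth relative to $\psi$.*
2. *We have $f\ge\gamma m$ and $\mathbb E\min_{\Delta_d}f\le\gamma\tau/8$.*
3. *If $c_i-y_i<m(y)$, then imposing $p_i=0$ in (10) changes neither $f(y)$ nor $\nabla f(y)$.*

*Proof.* (1) The function is a maximum of affine functions of $y$. The maximizer $p$ is unique, so $f$ is differentiable with $\partial_if=-\gamma(p_i+\gamma p_i^2/2)$.

Let $p$ and $p'$ be the maximizers at $y$ and $y+u$. Strong concavity in $p$ at the point $y$, together with $\gamma\le1$, gives

$$\begin{aligned}f(y+u)-f(y)-\langle\nabla f(y),u\rangle&\le\sum_i\Big[2\gamma|p_i'-p_i||u_i|-\frac{\gamma^2}2(p_i'-p_i)^2v_i(y)\Big]\\&\le2\sum_i\frac{u_i^2}{v_i(y)}.\end{aligned}$$

Add the same inequality with the endpoints exchanged. Apply the result to each piece of a subdivision of the segment, and pass to the limit. This yields

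$$\langle\nabla f(y+u)-\nabla f(y),u\rangle\le4\int_0^1\sum_i\frac{u_i^2}{y_i+tu_i+1/n}\,dt.$$

Since $\phi''$ is nonincreasing and $t\phi''(t)$ is nondecreasing, $\phi''(t)\ge\phi''(1/n)/(1+nt)$. It follows that $\frac{4n}{\phi''(1/n)}\psi-f$ is convex.

(2) Testing $p=0$ and the coordinate vectors in (10) gives $f\ge\gamma m$. Also $0\le f\le\gamma\tau$. If $\sum_i(c_i)_+\le1$, some $y\in\Delta_d$ has $y_i\ge c_i$ for all $i$, and then $f(y)=0$. By Markov's inequality, this condition fails with probability at most

$$\sum_i\mathbb E(c_i)_+\le\frac{n\tau^2}{2\gamma}=\frac18.$$

(3) The optimality conditions give $p_i=(c_i-y_i-\mu)_+/(\gamma v_i(y))$ for some $\mu\ge0$. Since every $p_i\le1$, we have $\mu\ge m(y)$. Thus $c_i-y_i<m(y)$ implies $p_i=0$, and the added constraint leaves the maximizer unchanged. □

### 7.2 Proof of Theorem 3

By averaging over the random seed, it suffices to treat a deterministic method and take expectations over $\xi$. Let $y^1,\dots,y^k$ be its queries, and regard $y^{k+1}=\hat y$ as one more query. Put $m_j=m(y^j)$, $t_{0,i}=0$, and

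$$t_{j,i}=\max\{t_{j-1,i},\ \tau-m_j-y^j_i\}.$$

Call coordinate $i$ *hidden* after query $j$ if $\xi_i>t_{j,i}$, and *exposed* otherwise.

**Deleting a coordinate.** Fix $i$. Run the method on the instance with $p_i=0$ imposed and with $i$ omitted from the definition of $m$. Mark the quantities of this run by a tilde. They are independent of $\xi_i$. We claim that

$$\xi_i>t_{j,i}\iff\xi_i>\tilde t_{j,i},\tag{11}$$

and that in this case the two runs share $y^1,\dots,y^{j+1}$ and $m_1,\dots,m_j$.

We use induction on $j$. If both inequalities fail at $j-1$, they also fail at $j$. Otherwise $y^j=\tilde y^j$, and

$$m_j=\max\{\tilde m_j,\ c_i-y_i^j-\gamma v_i(y^j)\}.\tag{12}$$

So $c_i-y_i^j<m_j$ holds if and only if $c_i-y_i^j<\tilde m_j$, which proves (11). In that case $m_j=\tilde m_j$, and the oracle answers agree by part 3 of Lemma 6. This completes the induction. The same argument applies when two coordinates are deleted.

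**Counting exposed coordinates.** A coordinate first exposed at query $j$ satisfies

$$c_i-y^j_i-\gamma v_i(y^j)\le m_j\le c_i-y^j_i.\tag{13}$$

Almost surely, at most one such coordinate has equality on the left. Indeed, while $i$ and $i'$ are both hidden, $y^j$ equals the query of the run with both deleted. That query is independent of $(\xi_i,\xi_{i'})$, so a tie has probability zero.

Suppose the left inequality in (13) is strict. Then $m_j=\tilde m_j$ by (12). Hence $\xi_i$ exceeds $\tilde t_{j-1,i}$ and lies in an interval of length $\gamma v_i(\tilde y^j)$ determined by the other variables. On $(t,\infty)$, the density of $\xi_i$ is at most $\mathbb P(\xi_i>t)/\gamma$. The probability of this case is therefore at most

$$\mathbb E\big[v_i(\tilde y^j)\,\mathbf 1\{\xi_i>\tilde t_{j-1,i}\}\big]\le\mathbb E\,v_i(y^j).$$

Summing over $i$, each query exposes at most $1+2=3$ coordinates in expectation. The total number $Z$ of exposed coordinates thus satisfies $\mathbb EZ\le3(k+1)$.

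**Bounding the output.** For fixed $t\ge0$ we have $\mathbb E\min\{\xi_i,t\}=\gamma\,\mathbb P(\xi_i\le t)$. The deletion claim gives $\min\{\xi_i,t_{k+1,i}\}=\min\{\xi_i,\tilde t_{k+1,i}\}$. Therefore

$$\begin{aligned}3\gamma(k+1)\ge\gamma\,\mathbb EZ&\overset{(a)}=\sum_i\mathbb E\min\{\xi_i,t_{k+1,i}\}\\&\overset{(b)}\ge\sum_i\mathbb E\big[\min\{\xi_i,\tau\}-m(\hat y)-\hat y_i\big]\\&\overset{(c)}\ge\frac{n\tau}2-n\,\mathbb Em(\hat y)-1.\end{aligned}$$

Here $(a)$ uses (11) and independence, $(b)$ uses $t_{k+1,i}\ge\tau-m(\hat y)-\hat y_i$, and $(c)$ uses $\gamma(1-e^{-\tau/\gamma})\ge\tau/2$.

Since $1/n\le\tau/8$ and $3\gamma(k+1)/n=\tau/8$, we get $\mathbb Em(\hat y)\ge\tau/4$. Part 2 of Lemma 6 now gives

$$\mathbb E\big[f(\hat y)-\min_{\Delta_d} f\big]\ge\gamma\tau/8=n\tau^3/2.$$

Multiplying $f$ by $L\phi''(1/n)/(4n)$ completes the proof. □

### 7.3 The complexity in every dimension

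**Corollary 3.1.** *Let $0<\epsilon\le L$ and*

$$Q=\min\Big\{\frac L\epsilon,\ \Big(\frac{dL}\epsilon\Big)^{1/3},\ d\Big\}.$$

*Consider convex functions on $\Delta_d$ that are $L$-smooth relative to the entropy. A deterministic method reaches error $\epsilon$ with $\mathcal O(Q\log^3(2dL/\epsilon))$ queries. Every randomized method with expected error at most $\epsilon$ needs at least $cQ-1$ queries, for a universal constant $c>0$.*

*Proof.* If $k+1\le cQ$ with $c$ small enough, Theorem 3 applies and gives error above $\epsilon$. For the upper bound we distinguish three cases.

If $L/\epsilon\le\sqrt d$, then $Q=L/\epsilon$. Mirror descent has error at most $L\log d/k$ after $k$ steps [13].

If $\sqrt d\le L/\epsilon\le d^2$, then $Q=(dL/\epsilon)^{1/3}\ge\sqrt d$. Apply Theorem 1 with $\omega=\sqrt d$.

If $L/\epsilon\ge d^2$, then $Q=d$. By (1), the set $\{y\in\Delta_d:\ell_0(y)\le\min_{\Delta_d}\ell_0+L\log d\}$ contains the minimizers of $f$, and $f$ varies by at most $2L\log d$ on it. The centre of gravity method on this set has error at most $2L\log d\,(1-1/e)^{k/d}$ after $k$ queries [3, Theorem 2.1]. □

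The bounds also match for the other reference functions in Theorem 3. On $\Delta_d$, (A1) allows $\omega=2\alpha(1/d)$. The inequality $\phi''(t)\le\phi''(1/d)(1+1/(dt))$ allows $\Omega=\phi''(1/d)$. Their optimal error is therefore $\tilde\Theta(L\phi''(1/d)/k^3)$ for $\sqrt d\,\mathrm{polylog}(d)\le k\le d/768-1$.

Finally, minimization is the special case $g(x,y)=\sigma\chi(x)-f(y)$ of the minimax problem. For the entropy and fixed $\kappa$, Theorem 2 is thus optimal up to logarithms throughout $\sqrt d\le L/\epsilon\le d^2$.

## 8 Conclusion

We determined the oracle complexity of entropy-smooth convex optimization in every dimension, up to logarithmic factors. Mirror descent is optimal for roughly the first $\sqrt d$ queries. The optimal error then decreases as $Ld/k^3$, until cutting-plane methods take over at about $d$ queries. The same accelerated rate holds for the primal-dual gap of relatively strongly-convex–concave problems with fixed $\kappa$.

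We have not determined the exact logarithmic factors, the optimal dependence on $\kappa$, or the corresponding rate for the von Neumann entropy. Our iterations are also far more expensive than mirror descent steps, and it remains open whether cheap iterations can attain the same rate.

## A Implementation in polynomial time

Consider the entropy on $\Delta_d$. The set in line 1 of Algorithm 1 can be written as $\{z\in\Delta_d:\langle b,z\rangle\le1\}$, where $b\ge0$ and $\min_ib_i=0$. Put $y_i=1/(d\max\{1,b_i\})$, and add the remaining mass to a coordinate with $b_i=0$. This point lies in $K$. For $z\in K$, Jensen's inequality gives

$$\sum_i\frac{z_i}{\sqrt{y_i}}\le\Big(d\sum_iz_i(1+b_i)\Big)^{1/2}\le\sqrt{2d}.$$

It is therefore a valid choice in line 2.

Every later set $K$ is a polytope with one additional inequality per query. The emptiness test and the certificate $\bar\ell$ are linear programs.

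To compute $\texttt{Centre}(K,a)$, draw $P$ fresh Gaussian vectors $G$, maximize each $\langle a\circ G,\cdot\rangle$ over $K$, and average the maximizers. The average $z$ lies in $K$ and satisfies

$$\mathbb E\|a\circ(z-s(K,a))\|_1^2\le dR^2/P.$$

By Markov's inequality, it misses the tolerance $r/8$ with probability at most $64dR^2/(Pr^2)$, where $R/r=14ML\Omega/\epsilon$. A union bound over all calls shows that the method succeeds with probability at least $1-\zeta$ after solving $\mathrm{poly}(d,L/\epsilon,1/\zeta)$ linear programs. These computations use no further oracle calls.
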